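# Integral Farkas Certificates with Few Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A system $\{Ax=b,\ Cx\le d\}$ without integral solutions has a certificate of infeasibility in $l=\operatorname{rank}(C)$ integer variables. We show that $k\le l$ variables suffice if the system stays infeasible when each inequality is relaxed by $O\big(l\min\{1,\sqrt{\log(el/k)/k}\}\big)$ times its range. This order is optimal for bounded $k$ and for $\log^2 l\le k\le l/\log^2 l$. For the remaining $k<\log^2 l$ it is optimal up to a factor $O(\log\log l)$. The underlying geometric theorem holds for all convex bodies. Its case $k=1$ strengthens the linear flatness theorem: a lattice point free body, shrunk about a suitable center by a factor linear in the dimension, lies inside a split.

## 1 Introduction

For linear diophantine equations, one integral linear form is always enough to prove infeasibility.

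**Theorem 1** (Kronecker, see [25]) *A rational system $Ax=b$ has no integral solution iff there is a rational vector $y$ with $y^TA$ integral and $y^Tb\notin\mathbb Z$.*

Andersen, Louveaux and Weismantel [3] extended this to systems

$$Ax=b,\qquad Cx\le d,\qquad x\in\mathbb Z^n. \tag{1}$$

In geometric terms, a *certificate with $k$ variables and $t$ inequalities* for a set $S\subseteq\mathbb R^n$ consists of a matrix $W\in\mathbb Z^{k\times n}$ and a polyhedron $\Pi\supseteq WS$, given by $t$ inequalities, with $\Pi\cap\mathbb Z^k=\emptyset$. They proved that $\operatorname{rank}(C)$ variables suffice for (1), and pointed out that such certificates become unwieldy as the rank grows.

This paper asks how far from feasible a system must be in order to have a certificate with only $k$ variables. For $1\le k\le n$ put

$$\nu(n,k)=\min\Big\{1,\sqrt{\frac{\log(en/k)}{k}}\Big\}.$$

**Theorem 2** *There is an absolute constant $\kappa$ with the following property. Every convex body $K\subset\mathbb R^n$ has an interior point $x_K$, which is its center if $K$ is centrally symmetric, such that the following holds. For $1\le k\le n$ let*

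$$\alpha=\kappa\, n\,\nu(n,k),\qquad K_\alpha=x_K+\alpha^{-1}(K-x_K).$$

*There is a random matrix $W\in\mathbb Z^{k\times n}$, whose law depends only on $K$ and $k$, such that for every $u$ with $(u+K)\cap\mathbb Z^n=\emptyset$,*

$$\Pr\big[\,W(u+K_\alpha)\cap\mathbb Z^k=\emptyset\,\big]\ge 1-e^{-k/8}.$$

**Theorem 3** *For all large $n$ there is a rational affine image $K\subset\mathbb R^n$ of the cross-polytope, containing no integer point, with the following property. If a translate of $K/\alpha$ has a certificate with $k\le n/\log^2n$ variables and $t$ inequalities, then*

$$\alpha\gtrsim\frac{n}{\log(ek)+\sqrt{k/\log(en/k)}}\qquad\text{and}\qquad \alpha\gtrsim\frac n{\sqrt{\log 2t}}.$$

Thus the factor in Theorem 2 has the optimal order for bounded $k$ and for $\log^2n\le k\le n/\log^2n$. For $k<\log^2 n$ the gap is $O(\log\log n)$.

The case $k=1$ is Khinchine's problem of making Theorem 1 quantitative [18]. After work of Håstad [14], Banaszczyk obtained the factor $O(n)$ for ellipsoids and $O(n\log n)$ for symmetric bodies [5]. The flatness theorem asks for less, namely a direction of small width, with no control on where the body lies. Its linear bound was recently proved by Wang and Xue [28], improving the bound $O(n\sqrt{\log n})$ of Letwin, Reis and Rothvoss [20].

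For general $k$, Kannan and Lovász [17] introduced the covering minimum $\mu_k(K)$, the largest covering radius of a $k$-dimensional lattice projection of $K$. Theorem 2 gives

$$\mu_n(K)\le\kappa\, n\,\nu(n,k)\,\mu_k(K),$$

of which linear flatness is the case $k=1$. We know of no earlier bound for general convex bodies that gains a power of $k$.

Section 2 proves a criterion for a convex set to contain lattice points. Section 3 finds coordinates in which the criterion applies to a body and to its polar simultaneously. Theorems 2 and 3 are proved in Sections 4 and 5. Section 6 returns to system (1).

We write $a\lesssim b$ if $a/b$ is bounded by an absolute constant. The Euclidean unit ball is $B_2$, the cross-polytope is $B_1^n$, and $h_K$ and $K^\circ$ are the support function and the polar of $K$. The letters $G,G_i$ denote independent standard Gaussian vectors, and $\ell(Q)=\mathbb E\,h_Q(G)$. The dual of a lattice $\Lambda$ within its span is $\Lambda^*$. Standard facts from convexity and probability can be found in [4, 8].

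## 2 Lattice points in convex sets revisited

**Definition 1** Let $E$ be a Euclidean space.

- A lattice spanning $E$ is *fine* if its orthogonal projection along any proper lattice subspace has determinant at most $1$. Equivalently, all sublattices of its dual have determinant at least $1$.
- A closed convex set in $E$ is *roomy* if it contains the support of a smooth, compactly supported probability density $\rho$ with $\int|\partial_\theta\rho|\le\frac23|\theta|$ for all $\theta\in E$.

**Theorem 4** *A roomy set meets every coset of every fine lattice.*

Directional variation was used for vector balancing by Guo, Fang and Lu [13]. The minimization over valuations in the proof below, and the comparison of a ball with an annulus, follow Wang and Xue [28], who adapt a method from an OpenAI preprint on Fujita's conjecture. We connect the two by also optimizing over weights on the monomials. The monotonicity used for this is familiar from principal partitions of submodular functions [12].

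We recall some facts on quasi-monomial valuations [16]. Let $\mathbb T=(\mathbb C^*)^n$, and let $p:\tilde{\mathbb T}\to\mathbb T$ be proper and birational with $\tilde{\mathbb T}$ smooth. Let $y_1,\dots,y_s$, $s\ge0$, be regular parameters at the generic point of a subvariety $\Sigma$. Positive weights $t_j$ define a valuation $v$, where $v(g)$ is the least weight of a monomial in the expansion of $g$ in the $y_j$. Its *center* is $p(\Sigma)$, and its log discrepancy is $\mathcal A(v)=\sum t_j+v(\operatorname{Jac}p)$.

- **(V1)** Fix a log resolution of a product $g_1\cdots g_M$ of nonzero Laurent polynomials. Any $v$ can be replaced by a valuation that is monomial in the divisors of this resolution, without changing the $v(g_i)$ or increasing $\mathcal A(v)$.
- **(V2)** Let $M$ be fixed and let the $g_i$ range over a fixed finite dimensional space. Then the resolutions can be chosen with a bounded number of divisors, which have bounded multiplicities in the $g_i$ and in the Jacobian. This follows from generic resolution and Noetherian induction; compare [28, Theorem 3.3].

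**Proof of Theorem 4:** Identify the lattice with $\mathbb Z^n$, keeping the given inner product. Let $\rho$ be the density and $L$ the convex hull of its support.

*Step 1: test sets.* For finite $B\subset\mathbb Z^n$ let $B^+=B+\{0,1\}^n$ and $\operatorname{per}(B)=\int\max_{w\in B^+}(-\partial_w\rho)$. We claim that every linear surjection $\pi:\mathbb R^n\to\mathbb R^d$, $d\geq1$, is injective on some $B$ with

$$\operatorname{per}(B)<d\,|B|^{1/d}/e.\tag{2}$$

Choose an $(n-d)$-dimensional lattice subspace containing $\ker\pi\cap\mathbb Z^n$, and project the lattice to its orthogonal complement $F$. Take the projected points in a cube $[-R,R]^d\subset F$, and lift each to a lattice point within bounded distance of $F$. The map $\pi$ is injective on the resulting set $B$. As $R\to\infty$, fineness gives $|B|^{1/d}\ge(2-o(1))R$, while $\operatorname{per}(B)\le\frac23dR+O(1)$. Since $e<3$, the claim follows.

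Injectivity on $B$ is an open condition on $\ker\pi$. By compactness of the Grassmannians, finitely many pairs $(B,d)$ serve all $\pi$.

For a function $f$ on $\mathbb Z^n$ put $f^B(m)=\max_{w\in B^+}f(m-w)$. Let $r(m)$ be proportional to $\rho(m/N)$, with $\sum r=1$, and let $T$ be its support. Riemann sums give $\sum r^B=1+(\operatorname{per}(B)+o(1))/N$. By (2) we can fix $N$ so that all our pairs satisfy

$$\sum_m r^B(m)<1+\frac{d\,|B|^{1/d}}{e(N+1)}.\tag{3}$$

*Step 2: a minimization problem.* For finite $S\subset\mathbb Z^n$ let $V_S$ be the span of the monomials $z^m$, $m\in S$, and put

$$Z_v(S)=\min_{\text{bases of }V_S}\ \sum_g e^{-v(g)/N}=\int_0^\infty e^{-u}\dim\big(V_S/\{g\in V_S:v(g)>Nu\}\big)\,du.$$

Call the minimizing bases *adapted*. The dimension in the integral is a matroid rank function of $S$, and monomials are units. So $Z_v$ is monotone, submodular and translation invariant.

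For finitely supported $f\ge0$ put $Z_v(f)=\int_0^\infty Z_v(\{f>\beta\})\,d\beta$. This Lovász extension is monotone, homogeneous, convex and submodular, and $Z_v(f)\ge\max f$.

For any finitely supported $q\ge0$, the function

$$J_q(f)=Z_v(f)-\sum_m q(m)\log f(m)$$

has a unique minimizer $f_q$ among the $f$ with the same support as $q$. Scaling $f$ shows that $Z_v(f_q)=\sum q$. If $q\le q'$, then submodularity gives

$$J_q(f_q\wedge f_{q'})+J_{q'}(f_q\vee f_{q'})\le J_q(f_q)+J_{q'}(f_{q'}),$$

so $f_q\le f_{q'}$ by uniqueness. Apply this with $q$ a translate of $r$ and $q'=r^B$. We obtain

$$Z_v\big((f_r)^B\big)\le\sum_m r^B(m).\tag{4}$$

Now minimize $\mathcal F(v,f)=\mathcal A(v)+Z_v(f)-\sum r\log f$ jointly in $v$ and $f\in(0,\infty)^T$.

The minimum is attained. Indeed, list a basis of each $V_S$, $S\subseteq T$. Using these bases in $Z_v$ bounds $\mathcal F$ from above by a fixed continuous function of $\mathcal A(v)$, the values $v(g_i)$ and $f$. Equality holds for adapted bases. By (V1) and (V2), we may restrict $(\mathcal A(v),(v(g_i))_i)$ to finitely many polyhedral cones, whose generators have positive first coordinate. On these the function has compact sublevel sets.

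*Step 3: the center of every minimizer is a point.* Let $(v,f)$ be a minimizer, so that $f=f_r$ and $Z_v(f)=1$. Suppose that its center $\mathcal C=p(\Sigma)$ has dimension $d\ge1$. We may assume that $z_1,\dots,z_d$ are algebraically independent on $\mathcal C$.

The lexicographic valuation of $\mathbb C(z_1,\dots,z_d)$ extends to the finite extension $\mathbb C(\mathcal C)$, with values in $\mathbb Q^d$. Let $\pi(m)$ be the value of $z^m$, and take the set $B$ that serves $\pi$. Its monomials have distinct values, so they are linearly independent on $\mathcal C$.

At a general point $o\in\Sigma$ choose local coordinates $(y,\zeta,y')$, where $\zeta_j=z_j-z_j(o)$ for $j\le d$. Order the exponents $(a,b,c)$ of these coordinates first by $t\cdot a$, then by $|b|=\sum b_j$, and then lexicographically. Let $\Delta(S)$ be the set of least exponents of the nonzero elements of $V_S$. Then $|\Delta(S)|=|S|$, and a basis with distinct least exponents is adapted.

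Consequently the weights $e^{-t\cdot a/N}d\beta$ define a probability measure on the pairs $\beta>0$, $(a,b,c)\in\Delta(\{f>\beta\})$. For such a pair let

$$D=\{b':(a,b',c)\in\Delta(\{f>\beta\})\}.$$

Give each $\zeta_j$ a small weight $\tau>0$. The new valuation has log discrepancy $\mathcal A(v)+d\tau$, and it takes the values $t\cdot a+\tau|b|$ on the above bases. Minimality yields $\mathbb E|b|\le dN$.

Among subsets of the orthant with given volume, a simplex minimizes the mean coordinate sum. Applied to $D+[0,1]^d$, this shows that the mean of $|b|+d/2$ over $D$ is at least $\frac d{d+1}(d!\,|D|)^{1/d}\ge\frac de|D|^{1/d}$. Hence

$$\mathbb E|D|^{1/d}\le e(N+1).$$

A nonzero element of $V_B$ restricts on $\Sigma$ to a nonzero function of $\zeta$ alone. So $\Delta(B)\subset0\times\mathbb N^d\times0$. Products of distinct $\zeta_j$ lie in $V_{\{0,1\}^n}$, and least exponents add under multiplication. Therefore

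$$\Delta(S+B^+)\supseteq\Delta(S)+\Delta(B)+\big(0\times\{0,1\}^d\times0\big).$$

By the Brunn–Minkowski inequality for unions of unit cubes, each slice $D$ grows to at least $(|D|^{1/d}+|B|^{1/d})^d$ points. Since $\{f^B>\beta\}=\{f>\beta\}+B^+$, we get

$$Z_v(f^B)\ge1+d|B|^{1/d}\,\mathbb E|D|^{-1/d}\ge1+\frac{d|B|^{1/d}}{e(N+1)}.$$

This contradicts (3) and (4).

*Step 4: a weight that concentrates at a point.* Fix a minimizer $(v_0,f)$ with center $z_0$. Let $g_1,\dots,g_M$ list adapted bases for the level sets of $f$. They span $V_T$, so they have no common zero. Hence for every $v$,

$$\lambda(v):=\min_i\,(v(g_i)-v_0(g_i))/N\le0.$$

We have $Z_v(e^{\lambda(v)}f)\le Z_{v_0}(f)$. Comparing $\mathcal F(v,e^{\lambda(v)}f)$ with the minimum gives

$$\mathcal A(v)-\lambda(v)\ge\mathcal A(v_0).\tag{5}$$

By Step 3, this inequality is strict unless the center of $v$ is a point.

Fix a log resolution of $\prod g_i$. Only finitely many points are images of its strata. Choose a smooth, compactly supported function $\chi$ that equals $1$ near $z_0$, such that $\Omega=\operatorname{supp}\bar\partial\chi$ avoids these points. Consider the plurisubharmonic functions

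$$\varphi_\varepsilon=\frac1N\log\sum_i\varepsilon^{-2v_0(g_i)}|g_i|^2,\qquad\varepsilon\to0.$$

Near a point above $\Omega$, let $y_1,\dots,y_s$ define the divisors through it, and write $|y_j|=\varepsilon^{t_j}$. Let $v_t$ be the corresponding valuation. Up to bounded factors, $e^{-\varphi_\varepsilon}$ is $\varepsilon^{-2\lambda(v_t)}$ and the volume element is $\varepsilon^{2\mathcal A(v_t)}|\log\varepsilon|^s\,dt$.

None of the $v_t$, $t\ge0$, has a point as its center. So the difference of the two sides of (5) is positive and continuous in $t$, and it is at least $\sum t_j-\mathcal A(v_0)$. It is therefore at least $\eta(1+\sum t_j)$ for some $\eta>0$. Integrating over finitely many charts gives

$$\int_\Omega e^{-\varphi_\varepsilon}=o\big(\varepsilon^{2\mathcal A(v_0)}\big).$$

In contrast, take the coordinates and weights that define $v_0$, near a general point of its subvariety $\Sigma$. On the region $|y_j|\le\varepsilon^{t_j}$ the function $\varphi_\varepsilon$ is bounded above. The image of this region shrinks to $z_0$ and has volume of order $\varepsilon^{2\mathcal A(v_0)}$. Thus

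$$\int_\Omega e^{-\varphi_\varepsilon}=o\Big(\int|\chi|^2e^{-\varphi_\varepsilon}\Big).\tag{6}$$

*Step 5: the lattice point.* Use the standard inner product from here on. Let $u\in\mathbb R^n$, $\delta>0$ and $x_j=\log|z_j|$. Put

$$\Phi=\varphi_\varepsilon+\delta\sqrt{1+|x|^2}-2u\cdot x+2\sum_j x_j.$$

On $\Omega$ the complex Hessian of $\Phi$ has a positive lower bound independent of $\varepsilon$. Hörmander's estimate [15] on the pseudoconvex domain $\mathbb T$ gives a solution of $\bar\partial w=\bar\partial\chi$ with $\int|w|^2e^{-\Phi}=O(\int_\Omega e^{-\varphi_\varepsilon})$. By (6), for small $\varepsilon$ the holomorphic function $\chi-w\in L^2(e^{-\Phi})$ is nonzero.

Since $T\subseteq NL$, we have $\varphi_\varepsilon\le2h_L(x)+O_\varepsilon(1)$. By Parseval's identity, any monomial $z^m$ in the Laurent series of $\chi-w$ satisfies

$$\int_{\mathbb R^n} e^{2(m+u)\cdot x-2h_L(x)-\delta|x|}\,dx<\infty.$$

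So $m+u$ is within distance $\delta/2$ of $L$. As $\delta$ is arbitrary and $L$ is compact, $L$ meets $u+\mathbb Z^n$. ∎

We also need a Gaussian form of this result, which is close in spirit to [20].

**Corollary 5** *If a closed convex set $L$ has Gaussian measure at least $1/2$, then $3L$ is roomy. If $\phi$ is convex and Lipschitz, then every coset of a fine lattice contains a point $x$ with $\phi(x)\le\mathbb E\phi(3G)$.*

**Proof:** Condition $G$ on a compact convex subset of the interior of $L$ that has measure at least $0.45$. The resulting density is unimodal on lines. Its variation in any unit direction is thus at most $2/(0.45\sqrt{2\pi})<2$. Dilating by $3$ and mollifying proves the first claim.

By Kwapień's theorem [19], $\Pr[\phi(3G)\le\mathbb E\phi(3G)]\ge1/2$. The second claim now follows from Theorem 4. ∎

## 3 From a body to its polar

For a convex body $K$ let $P(g)$ be the point of $K$ nearest to $g$, and let $Y(g)=g-P(g)$. Both maps are $1$-Lipschitz, and their Jacobians $DP$ and $DY$ are symmetric and lie between $0$ and $I$. Moreover,

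$$h_K(Y(g))=\langle P(g),Y(g)\rangle\le|g|^2/4.\tag{7}$$

We abbreviate $P=P(G)$ and $Y=Y(G)$, and write $P_\theta=\langle P,\theta\rangle$, and so on.

**Definition 2** $K$ is *balanced* if $\mathbb EP=0$ and $\mathbb E\,DP=\frac12I$.

For cones, the trace of $\mathbb E\,DP$ is the statistical dimension of [2]. Here we prescribe the whole matrix.

**Lemma 1** *Every convex body has a balanced affine image. A balanced body satisfies $\frac1{16}B_2\subseteq K\subseteq4nB_2$. If it is centrally symmetric, then its center is $0$.*

**Proof:** The function $x\mapsto\mathbb E\operatorname{dist}(G,K-x)^2$ is strictly convex and coercive. So exactly one translate of $K$ has $\mathbb EY=\mathbb EP=0$, and it depends continuously on $K$. Uniqueness gives the last assertion. For this translate, (7) implies

$$\mathbb E|\langle x,Y\rangle|=2\,\mathbb E\langle x,Y\rangle_+\le n/2\qquad(x\in K).\tag{8}$$

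Let $\theta$ be a unit vector, and let $F$ be a centered $1$-Lipschitz function of $G$. Two applications of the Cauchy–Schwarz inequality give

$$(\mathbb E\,\partial_\theta F)^2=(\mathbb E\,FG_\theta)^2\le\mathbb E|F|\cdot(3\,\mathbb EF^2)^{1/2}\le2\,\mathbb E|F|.\tag{9}$$

For a symmetric matrix $S$ let $H(S)=\mathbb E\,DP-\frac12I$, computed for the above translate of $e^SK$. Let $R$ be large in terms of $K$.

- If $S\theta=-R\theta$, then the body is thin in direction $\theta$. So $\mathbb E|P_\theta|$ is small, and (9) gives $\theta^TH\theta<0$.
- If $S\theta=R\theta$, then the body contains a long segment parallel to $\theta$. So $\mathbb E|Y_\theta|$ is small by (8), and (9) gives $\theta^TH\theta>0$.

If $H$ had no zero, then $S\mapsto-RH(S)/\|H(S)\|$ would have a fixed point in the operator norm ball of radius $R$, by Brouwer's theorem. This fixed point has an eigenvalue $\pm R$, which contradicts the signs just found. So a balanced image exists.

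For a balanced body, (9) gives $\mathbb E|P_\theta|,\ \mathbb E|Y_\theta|\ge1/8$. Hence $h_K(\theta)\ge\mathbb E(P_\theta)_+\ge1/16$, and (8) yields $|x|\le4n$ on $K$. ∎

Call a bounded random vector $\xi$ *diffuse* if $\mathbb E\xi=0$ and

$$|\mathbb E\,\partial_\theta\phi(\xi)|\le\tfrac12|\theta|\,(\mathbb E\phi(\xi)^2)^{1/2}$$

for all $\theta$ and all smooth $\phi$. The inequality is the usual dual form of a Fisher information bound. It says that $\xi$ has a density $\rho$ with $\sqrt\rho\in H^1$ and $\int|\partial_\theta\sqrt\rho|^2\le|\theta|^2/16$. A pair of independent diffuse vectors is again diffuse.

**Lemma 2** *If $K$ is balanced, then each of $80K$ and $640nK^\circ$ carries a diffuse vector.*

**Proof:** Let $T:\mathbb R^n\to\mathbb R^n$ be bounded and Lipschitz, with $\mathbb ET(G)=0$ and $\mathbb E|(I-DT(G))\theta|^2\le\frac34|\theta|^2$ for all $\theta$. Put

$$\xi=\sum_{j\ge0}0.9^j\,T(G_j),\qquad\theta_0=\theta,\qquad\theta_{j+1}=(I-DT(G_j))\theta_j.$$

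Then $\theta_j$ is independent of $G_j$, and $\mathbb E|\theta_j|^2\le(3/4)^j|\theta|^2$. Integration by parts in $G_j$ gives

$$\mathbb E\big[\phi(\xi)\langle G_j,\theta_j\rangle\big]=0.9^j\,\mathbb E\langle\nabla\phi(\xi),\theta_j-\theta_{j+1}\rangle.$$

Summing, we find $\mathbb E\,\partial_\theta\phi(\xi)=\mathbb E[\phi(\xi)M]$ with $M=\sum_j0.9^{-j}\langle G_j,\theta_j\rangle$. The terms of $M$ are orthogonal, so $\mathbb EM^2\le\sum_j(75/81)^j|\theta|^2\le16|\theta|^2$. Thus $8\xi$ is diffuse. It lies in $80$ times the closed convex hull of the range of $T$.

For $K$ take $T=P$, and use $(I-DP)^2\preceq I-DP$.

For the polar, let $T_0(g)=Y(\bar g)$, where $\bar g$ is the point of $4\sqrt nB_2$ nearest to $g$. Since $\Pr[|G|>4\sqrt n]\le1/16$,

$$\mathbb E|(I-DT_0)\theta|^2\le\big(\tfrac12+\tfrac4{16}\big)|\theta|^2.$$

Also $|\mathbb ET_0|\le\mathbb E(|G|-4\sqrt n)_+\le1$. By (7) and Lemma 1, the map $T=T_0-\mathbb ET_0$ takes values in $8nK^\circ$. ∎

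**Lemma 3** *If a convex body $L$ carries a diffuse vector, then $L\cap E$ is roomy in $E$ for every nonzero linear subspace $E$.*

**Proof:** Let $Q$ be positive definite on $E$. For $w\in E^\perp$ let $\lambda_Q(w)$ be the first Dirichlet eigenvalue of $-\operatorname{div}Q\nabla$ on $L\cap(w+E)$. Using $\sqrt\rho$ as a test function on each fiber gives $\mathbb E\lambda_Q(w)\le\operatorname{tr}Q/16$, where $w$ is the projection of the diffuse vector.

The first eigenvalue is convex under Minkowski combinations [9] and decreases under inclusion. So $\lambda_Q$ is convex, and Jensen's inequality gives $\lambda_Q(0)\le\operatorname{tr}Q/16$.

Consider the matrices $\int\nabla g\nabla g^T$, where $g$ is smooth, is supported in the relative interior of $L\cap E$, and has $\int g^2=1$. Some convex combination of them is $\prec\frac19I$. Otherwise, separation and a small perturbation would give $Q\succ0$ with $\lambda_Q(0)>\operatorname{tr}Q/16$. The same convex combination of the densities $g^2$ has directional variation at most $2\sqrt{1/9}\,|\theta|$. ∎

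The next estimate was obtained in Bobkov's position by Paouris and Pathak [22]; see also Bizeul [7]. Both use a comparison method of Eldan and Lehec [11]. We need it for balanced bodies.

**Lemma 4** *If $K$ is balanced, $x\in K$, $r>0$ and $m\ge1$ is an integer, then*

$$\ell\big((K-x)\cap rB_2\big)\lesssim n\sqrt m+r\sqrt n\,e^{-cm},$$

*where $c>0$ is an absolute constant.*

**Proof:** Let $h$ be the support function of the set in question, and let $H(s)=\mathbb Eh(s+G)$. Gaussian integration by parts and Euler's identity give

$$H(s)=\langle\nabla H(s),s\rangle+\Delta H(s),\qquad\langle\nabla H(s),s\rangle\le h(s),\qquad\|\nabla^2H\|_{HS}\le r.$$

Let $S=m^{-1/2}\sum_{i\le m}Y(G_i)$ and $a=\mathbb E\langle\nabla H(S),S\rangle$. By (7) and $\mathbb EY=0$ we have $\mathbb Eh(Y)\le n/4$, so $a\le n\sqrt m/4$.

Put $\tilde D(g)=\int_0^1\mathbb E\,DY(tg+\sqrt{1-t^2}\,G)\,dt$. The Gaussian covariance identity gives $a=\mathbb E\operatorname{tr}(\nabla^2H(S)\,\tau)$, where $\tau$ is the symmetric part of $\frac1m\sum_iDY(G_i)\tilde D(G_i)$. The summands are independent and have norm at most $1$. Their mean is $\operatorname{Cov}Y$, which is $\succeq\frac14I$ because $\mathbb E\,Y_\theta G_\theta=\frac12$ for unit $\theta$.

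Let $q$ be the number of eigenvalues of $\tau$ below $1/8$. The trace exponential bound in the matrix Hoeffding inequality [27] reads $\mathbb E\operatorname{tr}e^{\beta m(\mathbb E\tau-\tau)}\le ne^{8\beta^2m}$. Taking $\beta=1/128$ gives $\mathbb Eq\le ne^{-m/2048}$. Since $\nabla^2H\succeq0$,

$$a\ge\tfrac18\,\mathbb E\Delta H(S)-2r\sqrt{\mathbb Eq}.$$

Hence $H(0)\le\mathbb EH(S)\le9a+16r\sqrt{\mathbb Eq}$. ∎

## 4 From splits to certificates in $k$ variables

The rows of $W$ will be random dual vectors. As in [1, 5], we test them by averaging cosines. We construct the vectors by rounding, in place of sampling a discrete Gaussian.

Let $\Gamma$ be a lattice spanning $F$. A *section* is a Borel map $\sigma:F/\Gamma\to F$ that picks a point in each coset.

**Lemma 5** *Let $\sigma$ be a section, let $a$ be uniform on $F/\Gamma$, and let $\xi\in F$ be an independent random vector. Then*

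$$y=\sigma(a+\xi)-\sigma(a)-\xi$$

*lies in $\Gamma$, and for all $x\in F$,*

$$\big|\mathbb Ee^{2\pi i\langle y,x\rangle}\big|\le\sup_{z\in\Gamma^*}\big|\mathbb Ee^{2\pi i\langle\xi,z-x\rangle}\big|.$$

**Proof:** The first claim is clear. Let $\psi(a)=e^{2\pi i\langle\sigma(a),x\rangle}$. By Parseval's identity,

$$\mathbb Ee^{2\pi i\langle y,x\rangle}=\sum_{z\in\Gamma^*}|\hat\psi(z)|^2\,\mathbb Ee^{2\pi i\langle\xi,z-x\rangle},\qquad\sum_z|\hat\psi(z)|^2=1.\qquad∎$$

**Proof of Theorem 2:** By Lemma 1, choose affine coordinates in which $K/160$ is balanced, and let $x_K$ be their origin. Then $10B_2\subseteq K$. The integer lattice becomes a lattice $\Lambda$, the translation being absorbed in $u$. We seek rows $y_1,\dots,y_k\in\Lambda^*$. For large $\kappa$ we have $\alpha\ge4$.

As in the canonical filtration of a lattice (see [23]), choose a lattice subspace $E$ that minimizes $\det(\Lambda\cap E)$, where $\det\{0\}=1$. Let $F=E^\perp$, and let $p$ be the orthogonal projection onto $F$. By minimality, all quotients of $\Lambda\cap E$ have determinant at most $1$, and all sublattices of $p\Lambda$ have determinant at least $1$. So both $\Lambda\cap E$ and $\Gamma=\Lambda^*\cap F=(p\Lambda)^*$ are fine.

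Suppose that $(u+K)\cap\Lambda=\emptyset$. We claim that

$$\operatorname{dist}\big(p(u+x),\Gamma^*\big)\ge2\qquad\text{for all }x\in K/4.\tag{10}$$

Otherwise $u+x'\in\Lambda+E$ for some $x'\in x+2B_2\subseteq K/2$. By Lemmas 2 and 3 and Theorem 4, the set $(K/2)\cap E$ meets every coset of $\Lambda\cap E$ in $E$. So $u+x'+x''\in\Lambda$ for some $x''\in K/2$, a contradiction. This proves (10). In particular, $F\ne\{0\}$ whenever such a $u$ exists.

*Case 1: $\nu(n,k)=1$.* By Lemma 2, a body $L=O(n)K^\circ$ carries a diffuse vector. Apply Lemma 3 to $L\times L$ and the subspace $\{(y,-y):y\in F\}$. It shows that $L'=\sqrt2\,(L\cap-L)\cap F$ is roomy.

Let $\xi$ have the corresponding density. By Theorem 4, choose a section with values in $L'$. The vector $y$ of Lemma 5 lies in $3L'$. So $|\langle y,x\rangle|<1/6$ on $K/\alpha$ if $\kappa$ is large.

Integration by parts gives $|\mathbb Ee^{2\pi i\langle\xi,w\rangle}|\le1/(3\pi|w|)$. By (10) and Lemma 5,

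$$\mathbb E\cos2\pi\langle y,u\rangle\le\frac1{6\pi}.$$

Hence, with probability at least $1/4$, this cosine is at most $1/2$. Then $\langle y,u\rangle$ has distance at least $1/6$ from $\mathbb Z$, and $y$ takes no integer value on $u+K/\alpha$. The probability that $k$ independent copies of $y$ all fail is at most $(3/4)^k\le e^{-k/8}$.

*Case 2: $\nu(n,k)<1$.* Let $K'=K/\alpha$, and let $\eta>0$ be a small absolute constant. Apply Lemma 4 with $m$ a large multiple of $(j+1)\log(en/k)$, and then take $\kappa$ large. This gives

$$\ell\big((K'-x)\cap2^jB_2\big)\le\eta\sqrt{(j+1)k}\qquad(x\in K',\ j\ge0).$$

By Sudakov's inequality, $K'\cap(x+2^jB_2)$ is covered by $\exp\big(O(\eta^2(j+1)4^{-j}k)\big)$ balls of radius $2^{j-1}$ with centers in $K'$. Iterating, we cover $K'$ by unit balls with centers $x_1,\dots,x_M\in K'$, where $\log M\lesssim\eta^2k$.

Let $h$ be the maximum of the support functions of the sets $(K'-x_q)\cap B_2$. By Gaussian concentration,

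$$\mathbb Eh(G)\le\eta\sqrt k+\sqrt{2\log M}\lesssim\eta\sqrt k.\tag{11}$$

By Jensen's inequality, (11) also holds for standard Gaussian vectors $G_i$ of $F$.

Let $a_i$ be uniform on $F/\Gamma$ and let $\epsilon_i$ be random signs, all independent. We choose sections $\sigma_1,\dots,\sigma_k$ successively. Given the earlier ones, put

$$\phi_i(x)=\mathbb E\,h\Big(\sum_{j<i}\epsilon_j\sigma_j(a_j)+\epsilon_ix+3\sum_{j>i}G_j\Big).$$

By Corollary 5 there is a section with $\phi_i(\sigma_i(a))\le\mathbb E\phi_i(3G_i)$ for all $a$. These inequalities telescope to

$$\mathbb E\,h\Big(\sum_i\epsilon_i\sigma_i(a_i)\Big)\le3\sqrt k\,\mathbb Eh(G_1).$$

Define the independent rows

$$y_i=\sigma_i(a_i+G_i)-\sigma_i(a_i)-G_i\in\Gamma.$$

Their law does not depend on $u$. Since $a_i+G_i$ is uniform and $h$ is sublinear,

$$\mathbb E\,h\Big(\sum_i\epsilon_iy_i\Big)\le7\sqrt k\,\mathbb Eh(G_1)\lesssim\eta k.\tag{12}$$

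Put

$$U_q=\sup_{x\in K'\cap(x_q+B_2)}\ \sum_{i=1}^k\cos2\pi\langle y_i,u+x\rangle.$$

By (10) and Lemma 5, each cosine has expectation at most $e^{-8\pi^2}$. Symmetrization, the contraction principle and (12) give $\mathbb EU_q\le ke^{-8\pi^2}+O(\eta k)$.

Changing one row changes $U_q$ by at most $2$. The bounded differences inequality therefore gives, for small $\eta$,

$$\mathbb E\max_qU_q\le\max_q\mathbb EU_q+\sqrt{2k\log M}\le k/2.$$

A second application gives $\Pr[\max_qU_q\ge k]\le e^{-k/8}$. If $\max_qU_q<k$, then no $x\in K'$ makes all $\langle y_i,u+x\rangle$ integral. This completes the proof. ∎

## 5 Bodies without small certificates

**Example.** The body $\{x:\sum_i|x_i-\frac12|\le n/3\}$ contains no integer point. After it is shrunk about its center by the factor $n/k$, any $k$ coordinates give a certificate.

The same shape behaves much worse with respect to a random lattice. The second inequality in the next lemma is of the type known for Rankin's constants [26].

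**Lemma 6** *There is an absolute $\delta>0$ such that, for large $n$, some lattice $\Gamma\subset\mathbb R^n$ of determinant $1$ has the following property. If $W$ has $j\le n/\log^2n$ linearly independent rows from $\Gamma$, then*

$$\operatorname{vol}(WB_1^n)\ge(\delta\,\nu(n,j))^j\qquad\text{and}\qquad\det(WW^T/n)^{1/2}\ge\delta^j.$$

**Proof:** Let $\Gamma$ be Haar random. By the Siegel–Rogers formula [24], the expected number of such matrices in a measurable subset of $\mathbb R^{j\times n}$ equals its volume. In particular, with probability at least $1-2^{-n}$ no nonzero lattice vector lies in $[-\frac14,\frac14]^n$. Assume this, and suppose that $W$ violates one of the inequalities.

Let $U$ be a $j\times j$ submatrix of largest absolute determinant. Up to the order of the columns, $W=U[I\,|\,M]$, where all entries of $M$ lie in $[-1,1]$. Either violation implies $|\det U|\le n^j$.

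After unimodular row operations, the rows $u_i$ of $U$ are Korkine–Zolotarev reduced, so $\prod|u_i|\le j^j|\det U|\le n^{2j}$. The corresponding rows of $W$ satisfy $\|w_i\|_\infty\le\|u_i\|_1$, so $|u_i|\ge1/(4\sqrt n)$. The set of such $U$ has volume at most

$$n^{2j(j+1)}\Big(\int_{|u|\ge1/(4\sqrt n)}|u|^{-j-1}du\Big)^j=n^{O(j^2)}.$$

We claim that, for fixed $U$, the possible matrices $UM$ lie in a set of volume $e^{O(nj)}\delta^{j(n-j)}$.

*Case 1: the first inequality fails.* Let $L=U^{-1}WB_1^n$. Both $L$ and $L^\circ$ lie between $B_1^j$ and $[-1,1]^j$. Put $s=\lceil\sqrt{nj}\rceil$.

The Euclidean ball contains a polytope with at most $s$ vertices and relative volume at least $(c\,\nu(n,j))^j$, for an absolute $c>0$ [6]. By Macbeath's theorem [21], every convex body does, and in particular $L^\circ$. Symmetrize this polytope and add the points $\pm e_i$. Call the result $Q\subseteq L^\circ$.

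Round the vertices of $Q$ symmetrically to $\frac1j\mathbb Z^j$. The errors lie in $\frac12B_1^j\subseteq\frac12Q$. So the new polytope satisfies $\frac12Q\subseteq Q'\subseteq\frac32L^\circ$. There are at most $(3j+1)^{j(s+j)}=e^{O(nj)}$ possibilities for $Q'$.

The columns of $UM$ lie in $\frac32UQ'^\circ$. By the Blaschke–Santaló and Bourgain–Milman inequalities,

$$\operatorname{vol}(UQ'^\circ)^{1/j}\lesssim\frac{\operatorname{vol}(UL)^{1/j}}{\nu(n,j)}\le\delta.$$

The claim follows in this case.

*Case 2: the second inequality fails.* Round the entries of $\Sigma=(I+MM^T)/n$ to multiples of $n^{-2}$. This gives one of $n^{O(j^2)}$ matrices $\Sigma'$, and $\frac12\Sigma\preceq\Sigma'\preceq2\Sigma$. Then $\operatorname{tr}(\Sigma'^{-1}MM^T)\le2nj$. This confines $UM$ to an ellipsoid of volume at most

$$e^{O(nj)}\big(|\det U|\,(\det\Sigma')^{1/2}\big)^{n-j}\le e^{O(nj)}\delta^{j(n-j)}.$$

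The claim is proved. The probability of a violation is thus at most

$$2^{-n}+\sum_j\binom nj\,n^{O(j^2)}e^{O(nj)}\delta^{j(n-j)},$$

which is less than $1$ for small $\delta$. ∎

We use the following theorem of Wang and Xue [28, Theorem 1.2]. For a convex body $L$ and a lattice $\Lambda$ in dimension $k$, let $R_j$ be the maximum of $(\det\pi\Lambda/\operatorname{vol}\pi L)^{1/j}$ over all $j$-dimensional lattice projections $\pi$. Put $g_i=\max_{i\le j\le k}R_j/(j!)^{1/j}$. Then the covering radius satisfies

$$\mu(L,\Lambda)\le g_1+\sum_{i=1}^kg_i.\tag{13}$$

**Proof of Theorem 3:** Take $\Gamma$ from Lemma 6, and work with the lattice $\Lambda=\Gamma^*$. The body $\frac n6B_1^n$ has volume less than $1$, so some translate $K$ of it misses $\Lambda$.

Suppose that a translate of $K/\alpha$ has a certificate. Let $p$ be the orthogonal projection onto the span $F$ of the rows of its matrix. Then a translate of $pK/\alpha$ lies in a polyhedron $\Pi\subseteq F$ that has $t$ inequalities and misses $p\Lambda=(\Gamma\cap F)^*$.

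By Lemma 6, the pair $(pK,p\Lambda)$ has $R_j\lesssim1/(n\,\nu(n,j))$. Since $j\,\nu(n,j)$ increases with $j$, inequality (13) gives

$$\frac1\alpha\le\mu(pK,p\Lambda)\lesssim\frac1n\sum_{j\le k}\frac1{j\,\nu(n,j)}\lesssim\frac1n\Big(\log(ek)+\sqrt{\frac k{\log(en/k)}}\Big).$$

Again by Lemma 6, the lattice $\delta\sqrt n\,p\Lambda$ is fine. The polyhedron $\delta\sqrt n\,\Pi$ contains a ball of radius $\delta n/(6\alpha)$. Suppose that this radius is at least $3\sqrt{2\log2t}$. Then a union bound over the $t$ inequalities and Corollary 5 show that the polyhedron is roomy, contrary to Theorem 4. This gives the second bound.

Finally, map $\Lambda$ to $\mathbb Z^n$. Replace $K$ by a rational affine cross-polytope that lies between $K$ and its concentric copy of half the size. This changes only the constants. ∎

## 6 An algebraic certificate

Suppose that the set $X$ of real solutions of (1) is nonempty. The *range* of the $i$-th inequality is

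$$s_i=\sup_{x,x'\in X}C_i(x-x')\in[0,\infty].$$

We say that (1) is *infeasible with margin $\alpha$* if it still has no integral solution when each $d_i$ is replaced by $d_i+\alpha s_i$. Inequalities of infinite range are dropped.

**Theorem 6** *Let (1) have integral data and $X\ne\emptyset$, and let $1\le k\le l=\operatorname{rank}(C)$. Suppose that (1) is infeasible with margin $\kappa\,l\,\nu(l,k)$. Then there are $W\in\mathbb Z^{k\times n}$ and $t\le2^k$ rational multiplier vectors $y^i$, nonnegative on the inequalities, such that*

$$(y^i)^T\begin{bmatrix}A\\C\end{bmatrix}=(\lambda^i)^TW\quad\text{with }\lambda^i\in\mathbb Z^k,$$

*and such that the system*

$$(\lambda^i)^Tz\le(y^i)^T\begin{bmatrix}b\\d\end{bmatrix},\qquad i=1,\dots,t,$$

*has no solution $z\in\mathbb Z^k$. As $l\to\infty$, the margin is optimal up to a constant factor for bounded $k$ and for $\log^2l\le k\le l/\log^2l$.*

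**Proof:** We first find $W$ such that $WX$ is a polytope without integer points. If $\operatorname{aff}(X)$ contains no integer point, then Theorem 1 gives such a $W$ with one nonzero row.

Otherwise let $V$ be the span of the recession cone of $X$. Choose a basis of $\mathbb Z^n$ adapted to $V\subseteq\operatorname{lin}(X-X)$. It yields an integral matrix $W_0$ that maps $\operatorname{aff}(X)\cap\mathbb Z^n$ onto $\mathbb Z^m$ and whose fibers in $\operatorname{aff}(X)$ are the cosets of $V$. Here $m\le l$, because $\ker A\cap\ker C\subseteq V$. The set $P=W_0X$ is an $m$-dimensional polytope.

Let $\alpha=\kappa\,l\,\nu(l,k)$. The set $X+\alpha(X-X)$ lies in $\operatorname{aff}(X)$, is invariant under $V$, and satisfies the relaxed system. Hence $P+\alpha(P-P)$ contains no integer point.

If $k\ge m$, take $W_0$, padded with zero rows. If $k<m$, put $\alpha'=\kappa\,m\,\nu(m,k)\le\alpha$. Apply Theorem 2 to $K=\alpha'P$ and $u=-(1-1/\alpha')x_K$. We have

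$$u+K\subseteq P+\alpha(P-P),\qquad u+K_{\alpha'}=P.$$

So some $W_1\in\mathbb Z^{k\times m}$ satisfies $W_1P\cap\mathbb Z^k=\emptyset$, and we take $W=W_1W_0$.

Describe the rational polytope $WX$ by inequalities with integral normals. By Doignon's theorem [10], at most $2^k$ of them, with normals $\lambda^i$, already exclude all integer points. Linear programming duality for $\max\{(\lambda^i)^TWx:x\in X\}$ supplies the $y^i$.

For optimality, shrink the cross-polytope of Theorem 3 about its center by a rational factor $2\alpha+1$. Its facet description has full rank and is infeasible with margin $\alpha$. Theorem 3 now applies. ∎

Theorem 6 shows what it costs to go beyond splits. For $\tau\ge1$, a margin $l/\tau$ can always be certified with $O(\tau^2\log 2l)$ variables. By Theorem 3, it may require $\frac12e^{\Omega(\tau^2)}$ inequalities, even if $l/\log^2l$ variables are allowed. We have not determined the best margin for $k>l/\log^2l$, nor removed the factor $\log\log l$ for small $k$. Our proof gives no efficient procedure for finding $W$.
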